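# Likelihood barriers and the stochastic EM algorithms for the mixture problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The stochastic EM algorithm (SEM) and its cooled version (SAEM) were designed to leave poor local maximizers of the likelihood. We determine how long SEM takes to do so, up to an optimal factor in the exponent. Consider a mixture from an exponential family, and a strict local maximizer whose well has depth $H$ in log-likelihood per observation. We assume that the well stays away from the boundary of the parameter space, that the data have second moments, and that the fixed points of EM satisfy a regularity condition which is automatic for bounded data. As the sample size $N$ grows, SEM escapes after between $\exp\{NH+o(N)\}$ and $\exp\{eNH+o(N)\}$ iterations, where $e=2.718\ldots$ Neither constant can be improved. We deduce that a safeguarded Monte Carlo EM algorithm, with logarithmically many imputations, converges in probability to the global maximizer when its well is deep enough compared with the others. Finally, we construct a family and samples for which no decreasing cooling schedule makes SAEM globally convergent, and slow cooling leads it to a false maximizer from every initial position.

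**Keywords:** mixture, stochastic algorithm, simulated annealing, large deviations, escape time.

## 1. Introduction

The limit of the EM algorithm [5] depends on its initial position. To weaken this dependence, Celeux and Diebolt [2] proposed drawing the missing labels at random, which gives SEM. In [3] they multiplied the resulting perturbation by a sequence $\gamma_n\downarrow0$, which gives SAEM, and proved its almost sure convergence to a local maximizer. They compared SAEM with simulated annealing and suggested that it should generally find the global maximizer from any initial position.

For simulated annealing, the basic fact is that the time needed to leave a well is exponential in its depth [9]. The standard theory of the stochastic versions of EM has no counterpart of this fact. It concerns convergence to stationary points [6], [7] and fluctuations around one maximizer [13]; see [14] for a review. Large deviation theory [8], [10] expresses escape times through a variational problem. However, SEM is not reversible in general, and that theory does not relate the solution to the likelihood. Reversibility can be obtained by sampling the parameter [15], at the price of giving up the M step.

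The subject of this paper is the relation between imputation noise and likelihood barriers. The main result, Theorem 1, says that the escape exponent of SEM lies between $H$ and $eH$, under assumptions (A1)–(A3) below. The constants do not depend on the family, the dimension, the number of components or the fraction of missing information. The model need not be correctly specified.

Theorem 2 turns this into a sufficient condition for global convergence, when the noise is reduced by averaging imputations. Theorem 3 shows, on a specially constructed family, that the constants $1$ and $e$ are optimal. It also shows that the suggestion of [3] fails on that family for every decreasing schedule.

Three ideas are borrowed. The free energy of EM is that of [11], [12]. The differential equation of Section 5 is the mean field used in [6]. The constant $e$ comes from a randomly shifted geometric progression, as in online bidding [4]. The new ingredient is an entropy inequality, Proposition 1, which allows SEM to follow the differential equation backwards.

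Sections 2, 3 and 4 describe the algorithms. Sections 5, 6 and 7 contain the three theorems. Two routine large deviation bounds are proved in the Appendix.

We now describe the model. Replacing each observation by its sufficient statistic, we consider the mixture

$$\sum_{j=1}^K p_j\,h(x,a_j),\qquad h(x,a)=\exp\{\langle\theta(a),x\rangle-\kappa(\theta(a))\}.\tag{1.1}$$

Here $h(\cdot,a)$ is the density, with respect to the base measure, of the member with mean $a$ of a regular minimal exponential family. We use the parameter $\phi=(p_j,p_ja_j)_{j\le K}$, with all $p_j>0$. It ranges over an open convex subset $\Theta$ of an affine space.

Let $S(x,j)$ have $j$th block $(1,x)$ and all other blocks zero. Put $\Psi(\phi)=\sum_jp_j\{\log p_j+\kappa^*(a_j)\}$, where $\kappa^*$ is the convex conjugate of $\kappa$. Then $\Psi$ is analytic, its Hessian is positive definite, and

$$\log\{p_jh(x,a_j)\}=\Psi(\phi)+\langle\nabla\Psi(\phi),S(x,j)-\phi\rangle.\tag{1.2}$$

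The samples $x_1,\dots,x_N$ are regarded as given, and all probabilities refer to the algorithm. We assume throughout:

**(A1)** The empirical law of the sample converges, weakly and with its second moment, to a law $P$ whose mean is interior to the domain of means of the family.

This holds for almost every i.i.d. sequence from such a $P$ with a finite second moment.

## 2. The EM algorithm

The limiting log-likelihood and the posterior probabilities are

$$\ell(\phi)=\int\log\sum_jp_jh(x,a_j)\,dP(x),\qquad k_j(x;\phi)=\frac{p_jh(x,a_j)}{\sum_ip_ih(x,a_i)}.$$

A *kernel* is a family $q=(q_j(x))_{j\le K}$ of positive continuous functions with sum one and with $|\log q_j(x)|\le C(1+|x|)$. Each $k(\phi)$ is a kernel, with a constant $C$ that is uniform on compact subsets of $\Theta$. Define

$$M(q)=\int\sum_jq_jS(x,j)\,dP,\quad \mathcal E(q)=\int\sum_jq_j\log q_j\,dP,\quad D(q\|q')=\int\sum_jq_j\log\frac{q_j}{q'_j}\,dP.$$

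The EM operator $T(\phi)=M(k(\phi))$ is a $C^1$ map of $\Theta$ into itself. From (1.2),

$$\nabla\ell(\phi)=\nabla^2\Psi(\phi)\{T(\phi)-\phi\}.\tag{2.1}$$

Hence the set $F$ of fixed points of $T$ is the set of stationary points of $\ell$. Also,

$$D(q\|k(\phi))=\mathcal E(q)+\ell(\phi)-\Psi(\phi)-\langle\nabla\Psi(\phi),M(q)-\phi\rangle .$$

Therefore the free energy $\mathcal F(q)=\Psi(M(q))-\mathcal E(q)$ satisfies

$$\mathcal F(q)\le\ell(M(q)),\qquad \mathcal F(k(\phi))\ge\ell(\phi).\tag{2.2}$$

On compact sets, $\log k_j(x;\phi)$ is Lipschitz in $\phi$ with constant $C(1+|x|)$. This gives, uniformly in $q$,

$$|D(q\|k(\phi))-D(q\|k(\phi'))|\le C|\phi-\phi'|,\qquad D(k(\phi')\|k(\phi))\le C|\phi-\phi'|^2.\tag{2.3}$$

## 3. The SEM algorithm

The iteration $\phi^n\to\phi^{n+1}$ is as follows.

**E step:** Compute $k_j(x_i;\phi^n)$ for all $i$ and $j$.

**S step:** Draw independent labels $z_i$ with these probabilities.

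**M step:** Set $\phi^{n+1}=N^{-1}\sum_iS(x_i,z_i)$.

We call this last point the *draw*. In [3], a draw having a weight below a threshold $c(N)>0$, with $c(N)\to0$, is replaced using a preassigned distribution on the labels. Theorem 1 does not depend on that distribution.

The rate function of one iteration is

$$I(\phi,s)=\sup_\lambda\{\langle\lambda,s\rangle-\Lambda(\phi,\lambda)\},\qquad\Lambda(\phi,\lambda)=\int\log\sum_jk_j(x;\phi)e^{\langle\lambda,S(x,j)\rangle}dP.$$

It is nonnegative and lower semicontinuous, and it vanishes exactly at $s=T(\phi)$.

Let $B(\phi',\phi)=\Psi(\phi')-\Psi(\phi)-\langle\nabla\Psi(\phi),\phi'-\phi\rangle$, which is positive for $\phi'\ne\phi$. For $\lambda=\nabla\Psi(\phi')-\nabla\Psi(\phi)$, formula (1.2) gives

$$\Lambda(\phi,\lambda)=\ell(\phi')-\ell(\phi)+\langle\lambda,\phi'\rangle-B(\phi',\phi).$$

If $\phi'$ lies on the segment $[\phi,s]$, then $\langle\lambda,s-\phi'\rangle\ge0$ by convexity of $\Psi$. Thus

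$$I(\phi,s)\ge\ell(\phi)-\ell(\phi')+B(\phi',\phi)\qquad\text{for all }\phi'\in[\phi,s]\cap\Theta.\tag{3.1}$$

Taking $s=T(\phi)$, we see that $\ell>\ell(\phi)$ on $(\phi,T(\phi)]$ whenever $\phi\notin F$.

A *route* from $\phi_0$ is a finite sequence of kernels $q_1,\dots,q_L$ whose points $\phi_i=M(q_i)$ belong to $\Theta$. It ends at $\phi_L$, and its *cost* is

$$\sum_{i=1}^LD(q_i\|k(\phi_{i-1})).$$

Routes can be concatenated, and EM orbits are routes of cost zero. By Proposition A.1, SEM follows a route of cost $v$ with probability at least $\exp\{-Nv-o(N)\}$.

## 4. The SAEM algorithm and annealed Monte Carlo EM

There are two natural ways to reduce the noise of SEM.

The SAEM algorithm of [3] takes $1-\gamma_n$ times the EM update plus $\gamma_n$ times the SEM update, in the coordinates $(p_j,a_j)$. A *schedule* is a nonincreasing sequence $(\gamma_n)$ in $(0,1]$ that tends to zero. It may depend on the sample. This algorithm differs from the later one of the same name in [6].

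Monte Carlo EM [16] draws $m_n$ labels for each observation of a fixed sample of size $N_0$. Its $n$th iteration is an SEM iteration on $m_n$ copies of the sample. It is therefore covered by our setting, with $P$ the empirical law and a varying size $N_n=m_nN_0$.

## 5. The escape time of SEM in the mixture case

We begin with the inequality that produces the constant $e$.

**PROPOSITION 1.** *Let $q_0$ and $k_t$, $t\ge0$, be kernels with a common constant $C$, with $k_t$ continuous in $t$. Let $q_t$ solve $\dot q_t=k_t-q_t$. Then, for $t\ge1$,*

$$D(q_{t-1}\|k_t)\le e\,D(q_t\|k_t)+\int_0^1e^{1-u}D(k_{t-u}\|q_{t-u})\,du.\tag{5.1}$$

*Consequently, there is $u\in[0,1]$ such that*

$$\sum_{n\ge1}D(q_{u+n-1}\|k_{u+n})\le e\int_0^\infty\{D(q_t\|k_t)+D(k_t\|q_t)\}\,dt.\tag{5.2}$$

*Proof of Proposition 1.* Each $q_t$ is an average of $q_0$ and of the $k_s$. It is thus a kernel with constant $C$, which justifies differentiation under the integral sign. Solving the equation over one unit of time gives

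$$e\,q_t=q_{t-1}+\int_0^1e^{1-u}k_{t-u}\,du.$$

Put $y(t)=\mathcal E(q_t)$. By this identity, the terms containing $\log k_t$ cancel in the following combination:

$$D(q_{t-1}\|k_t)+\int_0^1e^{1-u}D(k_{t-u}\|k_t)\,du-eD(q_t\|k_t)=y(t-1)-ey(t)+\int_0^1e^{1-u}\mathcal E(k_{t-u})\,du.$$

Since $y'(t)=\int\sum_j(k_t-q_t)_j\log(q_t)_j\,dP$, we have

$$\mathcal E(k_t)=D(k_t\|q_t)+y(t)+y'(t).$$

Moreover, $\int_0^1e^{1-u}(y+y')(t-u)\,du=ey(t)-y(t-1)$. So the right-hand side of the combination equals the integral in (5.1). Dropping the nonnegative integral on its left-hand side proves (5.1).

Now integrate (5.1) over $t\ge1$. The left-hand side becomes the average over $u\in[0,1]$ of the sum in (5.2). Since $\int_0^1e^{1-u}du<e$, inequality (5.2) follows. ∎

Let $\phi^*$ be a strict local maximizer of $\ell$, and put $U=\ell(\phi^*)-\ell$. Let $A$ be the set of points obtained from $\phi^*$ by permuting the labels. Let $Z$ be the set of all other local maximizers, strict or not. For $r>0$, denote by $C_r$ the union of the connected components of $\{U<r\}$ that meet $A$. The *depth* of $\phi^*$ is

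$$H=\inf\{r:\ C_r\cap Z\ne\emptyset\},$$

and $C_H$ is its *well*. We need two further assumptions.

**(A2)** Each compact subset of $\Theta$ meets finitely many connected components of $F$. Any two points of the same component are joined by a rectifiable arc in $F$.

**(A3)** $H$ is finite, and $C_r$ has compact closure in $\Theta$ for some $r>H$.

By (2.1) and (A2), $\ell$ is constant on each component of $F$. It therefore has finitely many critical values on each compact set. In particular, $H>0$.

**THEOREM 1.** *Assume (A1)–(A3). Let $G$ be any compact subset of $\Theta$ containing $C_H$, and start SEM at a point $\phi^0\in C_H$. Let $\tau$ be the first iteration whose draw is outside $G$ or at distance less than $\varepsilon$ from $Z$. Then, for every $\delta>0$ and every sufficiently small $\varepsilon>0$,*

$$\Pr\big[\exp\{N(H-\delta)\}\le\tau\le\exp\{N(eH+\delta)\}\big]\longrightarrow1\qquad(N\to\infty).$$

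**Remarks**

(i) Assumption (A2) holds whenever $P$ has bounded support. Indeed, $\ell$ is then real analytic, and analytic sets have both properties [1]. The assumption allows the segments of fixed points obtained by duplicating a mixture component.

(ii) When $H$ is finite, (A3) holds if $\ell(\phi^*)-H$ exceeds the upper limit of $\ell$ at the boundary of $\Theta$, infinity included. For normal location mixtures, that upper limit is at most the best value attainable with $K-1$ components.

(iii) The set $G$ can be arbitrarily large. Leaving it then means that a mixture component has nearly degenerated.

*Proof of Theorem 1.* The proof has four steps. Step 1 constructs routes upwards and downwards. Step 2 joins them at a pass. Steps 3 and 4 give the upper and lower bounds.

An *island* is a nonempty union of components of some set $\{\ell>c\}$, having compact closure in $\Theta$. By (3.1), $T$ maps each island into itself.

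**Step 1.** Climbing costs arbitrarily little, and descending to a fixed point costs at most $e$ times the loss of likelihood.

**Lemma 1.** *Routes of arbitrarily small cost exist:*

*(i) between any two points of a component of $F$, within that component;*

*(ii) from any point of a compact set $G$ to a local maximizer or to a point outside $G$;*

*(iii) from any point of the closure of an island $O$ to a local maximizer, within $O$.*

*Proof of Lemma 1.* For (i), subdivide a rectifiable arc by points $\sigma_i$ and use the kernels $k(\sigma_i)$. By (2.3) the cost is at most $C\sum|\sigma_i-\sigma_{i-1}|^2$, which tends to zero with the mesh.

For (ii), follow the EM orbit. If it stays in $G$, it has a limit point $\sigma$, which belongs to $F$ by (3.1). We reach $\sigma$ at small cost with the kernel $k(\sigma)$. If $\sigma$ is not a local maximizer, choose $\phi$ close to it with $\ell(\phi)>\ell(\sigma)$, use the kernel $k(\phi)$, and start again. The critical values encountered increase strictly, so the process stops.

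For (iii), first use $k(\phi)$ with $\phi\in O$ close to the initial point. Then proceed as in (ii), which keeps the route in $O$. ∎

**Lemma 2.** *Let $O$ be an island, $\sigma\in F\cap\overline O$ and $\delta>0$. There are a local maximizer $\psi\in O$ and a route in $\overline O$ from $\psi$ to $\sigma$ of cost at most $e\{\ell(\psi)-\ell(\sigma)\}+\delta$.*

*Proof of Lemma 2.* If $\sigma$ is a local maximizer in $O$, there is nothing to prove. Otherwise, there are points $\phi\in O$ arbitrarily close to $\sigma$ with $\ell(\phi)>\ell(\sigma)$. Take one and solve

$$\dot\phi_t=T(\phi_t)-\phi_t,\qquad\phi_0=T(\phi).$$

By (2.1), $\ell$ is a strict Lyapunov function for this equation. The solution therefore stays in a compact subset of $O$, and all its limit points are in $F$.

Put $k_t=k(\phi_t)$ and $q_0=k(\phi)$, and define $q_t$ as in Proposition 1. By linearity, $M(q_t)=\phi_t$. Formula (1.2) then yields

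$$\frac d{dt}\mathcal F(q_t)=\int\sum_j(k_t-q_t)_j\log\frac{(k_t)_j}{(q_t)_j}\,dP=D(q_t\|k_t)+D(k_t\|q_t).$$

Take $u$ as in (5.2), and let $\sigma_1$ be a limit point of $(\phi_{u+n})_n$. By (2.2), the integral in (5.2) is at most $\ell(\sigma_1)-\ell(\sigma)$.

Consider the route from $\sigma_1$ to $\sigma$ with kernels

$$q_{u+n-1},\ q_{u+n-2},\ \dots,\ q_u,\ k(\sigma).$$

By (2.3) and (5.2), its cost is at most

$$e\{\ell(\sigma_1)-\ell(\sigma)\}+C|\sigma_1-\phi_{u+n}|+C|\phi_u-\sigma|^2.$$

Since $u\le1$ and $\sigma$ is an equilibrium, Gronwall's inequality makes the last term small when $\phi$ is close to $\sigma$. The middle term is then made small by the choice of $n$.

We have $\sigma_1\in F\cap O$ and $\ell(\sigma_1)>\ell(\sigma)$. Repeat the construction from $\sigma_1$. As there are finitely many critical values, we arrive at a local maximizer. Concatenating the routes proves the lemma. ∎

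**Step 2.** We now cross a pass, which may be degenerate.

**Lemma 3.** *Let $O$ be a connected island whose local maximizers are divided into two nonempty sets $Z_1$ and $Z_2$. Let $c^*$ be the supremum of the levels $c$ for which a component of $O\cap\{\ell>c\}$ meets both sets. Then:*

*(i) $c^*=\ell(\sigma)$ for some $\sigma\in F\cap O$ which is not a strict local maximizer;*

*(ii) for each $\delta>0$ there is a route in $O$, from some $\psi\in Z_1$ to a point of $Z_2$, of cost at most $e\{\ell(\psi)-c^*\}+\delta$.*

*Proof of Lemma 3.* Connected open sets are path connected. Hence $c^*$ exceeds the level defining $O$, and each component of $O\cap\{\ell>c^*\}$ meets exactly one of $Z_1$, $Z_2$. Let $O_i$ be the union of the components that meet $Z_i$. Let $Y_i$ consist of $\overline{O_i}$ and of the components of $F$ at level $c^*$ that meet $\overline{O_i}\cup Z_i$.

The sets $Y_1$ and $Y_2$ are compact. They cover $O\cap\{\ell\ge c^*\}$, because a point of that set outside $\overline{O_1}\cup\overline{O_2}$ is a local maximizer.

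Suppose that they are disjoint, and take disjoint open neighbourhoods of them. For $c$ slightly below $c^*$, these neighbourhoods cover $O\cap\{\ell>c\}$, and there is no critical value on $O$ in $(c,c^*)$. Then no component of $O\cap\{\ell>c\}$ meets both $Z_1$ and $Z_2$. This contradicts the definition of $c^*$.

So there is $\sigma\in Y_1\cap Y_2$, necessarily at level $c^*$. Near a nonstationary point of that level, $\{\ell>c^*\}$ is connected. Hence $\sigma\in F$. Its component in $F$ contains points $\sigma_i\in\overline{O_i}\cup Z_i$ for $i=1,2$. This is impossible if $\sigma$ is a strict local maximizer, which proves (i).

For (ii), go from $Z_1$ to $\sigma_1$ by Lemma 2, then to $\sigma_2$ by Lemma 1(i), and then to $Z_2$ by Lemma 1(iii). The first part is omitted if $\sigma_1\in Z_1$, and the last if $\sigma_2\in Z_2$. ∎

**Step 3.** We prove the upper bound. Apply Lemma 3 to the component of $C_r$ containing $\phi^*$, with $r$ as in (A3), dividing its maximizers between $A$ and $Z$. By symmetry of the labels, $c^*=\ell(\phi^*)-H$, and every point of $A$ has a route to $Z$ of cost less than $eH+\delta/4$.

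By Lemma 1(ii), every point of $G$ then has a route of cost less than $eH+\delta/2$ that ends in $Z$ or outside $G$. By Proposition A.1(ii), there is $L$ such that, from any point of $G$, escape occurs within $L$ iterations with probability at least $\exp\{-N(eH+\delta/2)\}$. The Markov property gives

$$E\tau\le L\exp\{N(eH+\delta/2)\},$$

and the upper bound follows.

**Step 4.** We prove the lower bound. Let $\zeta_r$ be the first iteration whose draw is outside $C_r$.

**Lemma 4.** *Let $0<\delta<r<H$. For every sufficiently small $\alpha>0$, with $n_0=\lceil e^{\alpha N}\rceil$, the following hold for large $N$, uniformly in $\phi\in C_r$:*

$$\Pr\nolimits_\phi[\zeta_r\le n_0]\le\exp\{-N(r-U(\phi)-\delta)\},\tag{5.3}$$

$$\Pr\nolimits_\phi[\zeta_r>n_0\text{ and }\phi^1,\dots,\phi^{n_0}\notin C_\delta]\le\exp(-e^{\alpha N/2}).\tag{5.4}$$

*They remain true if the sample size varies within $[N,2N]$ from one iteration to the next.*

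*Proof of Lemma 4.* Let $U_r$ equal $U$ on $C_r$ and $r$ elsewhere. This function is continuous. Applying (3.1) at $s$, or at the first point of $[\phi,s]$ outside $C_r$, gives

$$U_r(s)-U_r(\phi)\le I(\phi,s)\qquad(\phi\in\overline{C_r}).$$

Cover the finite set $U(F\cap\overline{C_r})$ by an open set $E$ of length at most $\delta/3$. Let $V(s)$ be the length of $[0,U_r(s)]\setminus E$, and put $\Delta(\phi,s)=V(s)-V(\phi)$. Then $\Delta\le I$.

By (A1), all draws lie in a fixed closed ball. Let $\mathcal P$ be the closure of the set of pairs $(\phi,s)$ with $\phi\in\overline{C_r}$, $s$ in this ball and $\Delta>0$.

We claim that $I>0$ on $\mathcal P$. Suppose that $I(\phi,s)=0$, so that $s=T(\phi)\in\overline{C_r}$. If $\phi\notin F$, then $U_r(s)<U_r(\phi)$, so $\Delta\le0$ near $(\phi,s)$. If $\phi\in F$, then $\Delta=0$ near $(\phi,s)$. In both cases $(\phi,s)\notin\mathcal P$, as claimed. By lower semicontinuity, $I\ge c>0$ on $\mathcal P$.

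Choose $\lambda<1$ with $(1-\lambda)r<\delta/3$, and put $c'=(1-\lambda)c/2$. On $\mathcal P$ we have $\lambda\Delta-I\le-2c'$. Proposition A.1(i) gives

$$E_\phi e^{\lambda N\Delta}\le1+E_\phi[e^{\lambda N\Delta};\Delta>0]\le1+e^{-c'N}.$$

This also holds when the actual sample size exceeds $N$. Hence $e^{\lambda NV(\phi^n)}(1+e^{-c'N})^{-n}$, stopped at $\zeta_r$, is a supermartingale. We have $V\ge r-\delta/3$ outside $C_r$ and $V\le U$ inside. For $\alpha<c'$, the maximal inequality gives (5.3).

The only local maximizers in $C_r$ are the points of $A$. By Lemma 1(iii) and Proposition A.1(ii), from any point of $\overline{C_r}$ the chain visits $C_\delta$ within a bounded number of iterations with probability at least $e^{-\alpha N/4}$. Repeated trials give (5.4). ∎

Now take $r<H$ close to $H$, with $\phi^0\in C_r$, and apply Lemma 4 with a small $\delta'$. With probability tending to one, the chain enters $C_{\delta'}$ before $\zeta_r$. From any point of $C_{\delta'}$,

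$$\Pr[\text{no return to }C_{\delta'}\text{ within }n_0\text{ iterations and before }\zeta_r]\le2e^{-N(r-2\delta')}.\tag{5.5}$$

Each return takes at least one iteration, so

$$\Pr[\zeta_r\le n]\le o(1)+2ne^{-N(r-2\delta')}.$$

Finally, $\overline{C_r}$ is at positive distance from $Z$. Hence $\tau\ge\zeta_r$ for small $\varepsilon$. This completes the proof of Theorem 1. ∎

## 6. Convergence to the global maximizer

In this section $\phi^*$ is the global maximizer, assumed unique up to the labels, and $H$ is its depth. Suppose that $O=\{\ell>c_0\}$ has compact closure in $\Theta$ and contains a local maximizer that is not global. The algorithm starts in $O$ and has the following safeguard: a draw outside $O$ is rejected, and the current point is kept.

Suppose that every local maximizer in $O$ can be joined to $A$ by a path on which $\ell\ge c_1$, where $c_1>c_0$. A *class* is a component of $F\cap O$ containing a local maximizer, taken together with its relabellings. Let $\ell_1,\dots,\ell_\nu$ be the values of $\ell$ on the classes other than $A$, and put

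$$\Gamma=e\sum_{i=1}^\nu(\ell_i-c_1).$$

**THEOREM 2.** *In this setting, suppose that $\Gamma<H$.*

*(i) Run Monte Carlo EM on a fixed sample, with $N_0m_n\sim(\log n)/d$, where $\Gamma<d<H$. From every initial position in $O$, the sequence almost surely stays in the well of $\phi^*$ from some time on, and its distance to $A$ tends to zero in probability.*

*(ii) Under (A1) and (A2), the stationary distributions of SEM concentrate on $A$ as $N\to\infty$.*

With a single competing maximizer, strict and of depth $H_1$, the condition can be met as soon as $H>eH_1$.

*Proof of Theorem 2.* In case (i), assumption (A2) holds by Remark (i).

We first show that every point of $\overline O$ has a route in $O$ to $A$ of cost less than $\Gamma+\delta$. By Lemma 1(iii), we may start from a local maximizer. Mark its class.

As long as $A$ is unmarked, apply Lemma 3 to the marked and unmarked maximizers in the component of $O$ containing the starting point. Here $c^*\ge c_1$. We obtain a route from some marked class $i$ to an unmarked class, of cost at most $e(\ell_i-c_1)$ plus an arbitrarily small amount. Mark the new class.

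When $A$ has been marked, tracing back gives a chain of distinct classes leading to $A$. Lemma 1(i) and relabelling join the corresponding routes into one, of the required cost.

(i) Choose $r<H$ and $\delta>0$ with $\Gamma+2\delta<d<r-3\delta$. By Proposition A.1(ii), a block of $L$ iterations starting at a large time $n$ visits $C_\delta$ with conditional probability at least $n^{-(\Gamma+2\delta)/d}$. By the conditional Borel–Cantelli lemma, $C_\delta$ is visited infinitely often.

For small $\alpha$, the window $n_0$ of Lemma 4 at time $n$ has length $o(n)$, so that lemma applies. The bounds (5.5) are summable in $n$. Hence the sequence eventually stays in $C_r$.

Now fix $u\in(0,r)$, and take $\alpha<\delta<u/4$. By (5.4), with probability tending to one, $C_\delta$ is visited in the $n_0$ iterations preceding time $n$. By (5.3) at level $u$, the probability that such a visit is followed by an exit from $C_u$ by time $n$ is at most $(n_0+1)e^{-N(u-2\delta)}$, where $N\sim N_n$. This tends to zero. The sets $C_u$ shrink to $A$ as $u\to0$, which proves (i).

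(ii) Take $n=\lceil e^{Nd}\rceil$, with $d$, $r$ and $\delta$ chosen as at the beginning of (i). Uniformly in the initial position, with probability tending to one, the chain visits $C_\delta$ before time $n/2$. By (5.5), it then stays in $C_r$ until time $n$. The preceding paragraph gives $\Pr[\phi^n\in C_u]\to1$, again uniformly. It remains to start the chain from a stationary distribution. ∎

## 7. Optimality of the constants and failure of SAEM

In this section $K=2$, and the sample has $N/3$ observations at each of the points $-1$, $0$, $1$. A draw that violates the threshold $c(N)$ is replaced by a uniformly chosen admissible labelling. Points and sets are understood up to exchange of the labels.

**THEOREM 3.** *Let $1<b<e$ and $\delta>0$. There is a one-parameter exponential family of log-concave densities on $[-2,2]$ with the following properties. The likelihood has a global maximizer $\phi_+$ and a lower strict local maximizer $\phi_-$. Both satisfy the assumptions of Theorem 1, and their depths satisfy $|H_+/H_--b|<\delta$. Moreover, with probability tending to one as $N\to\infty$:*

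*(i) For $G$ large and $\varepsilon$ small, SEM has $\tau\le\exp\{N(1+\delta)H_+\}$ when started at $\phi_+$, and $\tau\ge\exp\{N(e-\delta)H_-\}$ when started at $\phi_-$.*

*(ii) SAEM started in a fixed neighbourhood of $\phi_-$ converges to $\phi_-$. This holds uniformly over all schedules.*

*(iii) For some constants $\gamma_*\in(0,1)$ and $C_*$, if $\gamma_n\ge\gamma_*$ for $n\le e^{C_*N}$, then SAEM converges to $\phi_-$ from any initial position, including $\phi_+$.*

*Proof of Theorem 3.* It suffices to obtain the conclusions with errors $O(\delta)$, where $b+\delta<e-3\delta$. We choose, in this order, a large integer $J$, a small $\rho$, a small $\eta$, a large $\mu$ and a large $R$. Only then does $N$ tend to infinity. Constants $C$ do not depend on $\mu$ or $R$. We use the coordinates $(p_j,a_j)$.

**Step 1.** We construct the family. Let $w$ be the continuous nonincreasing function given by

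$$w(u)=\frac1{J\max(u,e^{-J})}\quad(u\le1-\rho-\rho^2),\qquad w(u)=-\frac b\rho\quad(u\ge1-\rho),$$

and linear in between. Define $\beta$ on $[-2,2]$ as follows:

- $\beta(a)=w(-1-1/a)$ for $a\le-1/4$;
- $\beta=-b/\rho$ on $[-1/4,1/8]$;
- $\beta=0$ on $[1/4,2]$, with linear interpolation on $[1/8,1/4]$.

Let $v_0$ solve $v_0''(a)=\beta'(a)/a$, with $v_0(0)=b/\rho$ and $v_0'(0)=0$. Then $v_0$ is convex and $C^1$, and $av_0'(a)-v_0(a)=\beta(a)$. Put $v(x)=\mu|x|+v_0(x)$. The base measure is $e^{-Rv(x)}dx$ on $[-2,2]$.

By Laplace's method, the convex functions $y\mapsto\kappa(Ry)/R$ converge to the conjugate of $v$ as $R\to\infty$. Hence, along any sequence $a_R\to a$ in $[-1,1]$, the numbers $\theta(a_R)/R$ are bounded and their limit points are subgradients of $v$ at $a$. It follows that

$$\kappa(\theta(a))/R\to\beta(a),\qquad\kappa^*(a)/R\to v(a),\qquad\theta(a)/R\to v'(a).\tag{7.1}$$

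The first two limits are uniform on $[-1,1]$, and the third is uniform on $\rho\le|a|\le1$.

Write $u(\phi)=-1-1/a_1$, which is a convex function of $a_1<0$. Put

$$Y=\{-1\le a_1\le-\tfrac14,\ \tfrac14\le a_2\le1,\ p_1,p_2\ge\tfrac14\}.$$

By (7.1), on $Y$ we have

$$k_2(-1),\,k_1(1)\le e^{-R\mu},\qquad\log\frac{k_2(0)}{k_1(0)}=R\{w(u)+o(1)\}.\tag{7.2}$$

The first two bounds hold more generally when $-1\le a_1\le-\rho$, $\rho\le a_2\le1$ and $p_1,p_2\ge\rho/2$.

Call a labelling or a kernel *regular* if it assigns at least a fraction $1-\eta$ of the observations at $-1$ to component 1, and at least that fraction of those at $1$ to component 2. Let $\xi$ be the fraction of the zeros that it assigns to component 1. A direct computation shows that its M step lies in $Y$, with $\xi\le u\le\xi+5\eta$. By convexity, an SAEM iteration from $Y$ with a regular draw stays in $Y$ and satisfies

$$u(\phi^{n+1})\le(1-\gamma_n)k_1(0;\phi^n)+\gamma_n\xi_n+5\eta.\tag{7.3}$$

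**Step 2.** We compute the depths. Let $W_0$, $W$ and $W'$ be the parts of $Y$ where $u\le e^{-J}$, $u\le1/2$ and $u\ge1-\rho$, respectively. For $0\le u\le1$, let $\phi(u)$ be the point

$$p_1=\frac{1+u}3,\qquad a_1=-\frac1{1+u},\qquad a_2=\frac1{2-u}.$$

On $W\cup W'$, all posterior probabilities are within $e^{-R/(2J)}$ of $0$ or $1$. The component densities with respect to Lebesgue measure are bounded by $O(R)$, so $\theta'(a)$, the inverse variance, is $O(R^2)$.

For large $R$, therefore, $T$ is a contraction of $W$ into an $o(1)$-neighbourhood of $\phi(0)$. It is likewise a contraction of $W'$ into an $o(1)$-neighbourhood of $\phi(1)$. Its fixed points $\phi_-\in W$ and $\phi_+\in W'$ are interior and attracting. They are thus strict local maximizers.

By (7.1), $\ell\ge R(2\mu/3-C)$ on the connected set $Y$. At the boundary of $\Theta$, one term of (1.1) vanishes on the sample. The upper limit of $\ell$ there is at most the best one-component value $\kappa^*(0)\le RC$. So (A3) holds for both maximizers, and a global maximizer exists.

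At a fixed point, (2.2) and (7.1) give

$$\ell/R=\sum_jp_jv(a_j)+o(1),\qquad\text{with}\qquad\sum_jp_j|a_j|=\tfrac23|k_1(-1)-k_1(1)|.$$

For large $\mu$, every fixed point with $\ell\ge R(2\mu/3-C)$ therefore has a regular kernel, and so lies in $Y$. By (7.2), it is $\phi_-$, or $\phi_+$, or a point within $o(1)$ of some $\phi(u)$ with $1-\rho-\rho^2\le u\le1-\rho$.

Along $\phi(u)$, the derivative of $\sum_jp_jv(a_j)$ is $\{\beta(a_2)-\beta(a_1)\}/3=-w(u)/3$. Up to errors $O(1/J+\rho)$, the integral $\int_0^uw$ equals $1$ on the short interval just mentioned and $1-b$ at $u=1$. Hence $\phi_+$ is the global maximizer, and Lemma 3(i) gives

$$H_-=\tfrac R3\{1+O(\delta)\},\qquad H_+=\tfrac R3\{b+O(\delta)\}.\tag{7.4}$$

**Step 3.** We estimate the transitions. Put $\omega=NR/3$ and $\gamma_*=2\rho$. A *block* is an interval of time during which $\gamma\le\gamma_n\le(1+\delta)\gamma$, for some $\gamma\ge\gamma_*$. SEM corresponds to a single block with $\gamma=1$. The following estimates hold within a block, for large $N$.

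*Point 1.* From $Y$, an irregular draw has probability at most $e^{-\omega\mu\eta/2}$.

Indeed, by (7.2) this probability is at most $2\cdot2^{N/3}e^{-\omega\mu\eta}$.

It follows from this, (7.2) and (7.3) that, from any point of $Y$ with $u\le1-\rho-\rho^2$, the next point is in $W_0$ with probability tending to one.

*Point 2.* From $Y$, the chain reaches $W_0$ in two iterations with probability at least $e^{-\omega(b+\delta)/\gamma}$.

Require a regular draw in which a prescribed fraction $(\rho+2\rho^2)/\gamma$ of the zeros get label 2. Each of them does so with probability at least $\exp\{-R(b/\rho+o(1))\}$. If $5\eta\le\rho^2$, then (7.3) gives $u\le1-\rho-\rho^2$. One more iteration leads to $W_0$.

*Point 3.* From any state, the chain reaches $W_0$ in five iterations with probability at least $e^{-\omega C_1}$. Here $C_1$ does not depend on $\mu$ or $R$.

If $T(\phi)$ has a weight at most $1/6$, the corresponding posterior probabilities are all at most $1/2$. That component is then drawn empty with probability at least $2^{-N}$, and the draw is replaced by a uniform one. Otherwise, a typical draw has both weights above $1/7$. In both cases, the next state has weights at least $\gamma_*/7$ with probability at least $2^{-N-1}$.

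Order the labels so that $a_1\le a_2$. Consider the draw giving label 1 exactly to the observations at $-1$. Since $\theta(a_1)\le\theta(a_2)$ and $|\kappa(\theta(a_j))|\le RC$, it has probability at least $e^{-\omega C}$.

The EM update has $a_1\le0\le a_2$, because $k_1(-1)\ge k_1(1)$. After this draw, therefore, $a_1\le-\rho$, $a_2\ge\rho$ and $p_1,p_2\ge\rho/2$. The kernel is now regular, and the same draw a second time brings the chain into $Y$. Point 2 finishes the argument.

*Point 4.* From $W_0$, the probability of leaving $W$ before returning to $W_0$ is at most $e^{-\omega(e-3\delta)/\gamma}$.

Follow the excursion for at most $3J$ iterations. By Point 1 and the choice of $\mu$, irregular draws can be neglected. Write $u_i=u(\phi^i)$ and $y_i=\max(u_i,e^{-J})$. As long as there has been no return,

$$\sum_{i<n}w(u_i)u_{i+1}=\frac1J\sum_{i<n}\frac{y_{i+1}}{y_i}.$$

If the chain leaves $W$ at time $n$, the inequality $x\ge e\log x$ shows that this sum is at least $e(1-J^{-1}\log2)$. If it remains in $W\setminus W_0$ for $n=3J$ iterations, the arithmetic–geometric mean inequality shows that the sum is at least $3$.

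By (7.3), $\gamma_i\xi_i\ge u_{i+1}-6\eta\ge(1-6\eta e^J)u_{i+1}$. In both cases, therefore,

$$\sum_{i<n}w(u_i)\xi_i\ge\frac{e(1-J^{-1}\log2)(1-6\eta e^J)}{(1+\delta)\gamma}.\tag{7.5}$$

Given the past, $N\xi_i/3$ is binomial. For fixed $\lambda<1$ and large $R$, (7.2) bounds the conditional expectation of $\exp\{\lambda\omega w(u_i)\xi_i\}$ by $2^{N/3}$. So (7.5) has probability at most $2^{JN}e^{-\lambda\omega x}$, where $x$ is its right-hand side. Taking $\lambda$ close to one and $R$ large proves Point 4.

**Step 4.** We conclude. For $\gamma=1$, Point 4 and (7.4) give the second bound of (i). Points 1 and 2 give the first, since from $W_0$ the contraction brings the chain within $\varepsilon$ of $\phi_-$ in a bounded number of iterations, with probability tending to one.

For SAEM, put

$$n_1=\lceil Ne^{\omega C_1}\rceil,\qquad n_2=\lceil Ne^{\omega(b+\delta)/\gamma}\rceil.$$

We may assume that $C_1\ge(b+\delta)/\gamma_*$ and that $\mu\eta/2>C_1+1$. Consider a time $n$ at least $n_1+n_2$ iterations into a block. The following hold together with probability tending to one, uniformly in the schedule.

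- By Point 3, $W_0$ is visited during $[n-n_1-n_2,\,n-n_2]$.
- By Point 1, the chain then stays in $Y$ until time $n$.
- By Point 2, $W_0$ is visited during $[n-n_2,n]$.
- By Point 4 and $b+\delta<e-3\delta$, no excursion starting in this last interval leaves $W$ by time $n$.

Thus $\phi^n\in W$, and then $\phi^{n+1}\in W_0$, with probability tending to one. If the block begins in $W_0$, the same argument applies to every time $n$ in it, with the intervals cut at its beginning.

The times with $\gamma_n\ge\gamma_*$ split into a bounded number of blocks. So the chain is in $W_0$ at the end of the last block, with probability tending to one, if it starts in $W_0$. The same is true from any initial position if some block is longer than $2n_1+1$. This is the case in (iii) when $C_*$ is large.

Once $\gamma_n<\gamma_*$, each coordinate of $\phi^{n+1}$ is within $4\rho$ of that of $T(\phi^n)$, whatever the draw. The chain can no longer leave $W$. Since $T$ is a contraction there and $\gamma_n\to0$, it converges to $\phi_-$. This completes the proof of Theorem 3. ∎

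## 8. Conclusion

The analogy between random imputation and simulated annealing holds in a precise sense. Under (A1)–(A3), SEM crosses a likelihood barrier on the exponential time scale of an annealing chain for $N\ell$ at a temperature between $1/e$ and $1$.

This effective temperature can differ from one well to another. A sufficiently deep global maximizer prevails, by Theorem 2. One that is less than $e$ times as deep as its competitor can lose, by Theorem 3, and in that example no decreasing schedule allows SAEM to correct the choice.

Two questions remain open here. Theorem 1 does not cover wells that reach the boundary of the parameter space. The example of Section 7 uses a constructed family, and its limiting data law is outside the model. The best constants for a given family, such as the normal one, may therefore be closer together.

## APPENDIX

We prove the two large deviation bounds used above. The draw from the state $\phi$ is denoted by $s$.

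**Proposition A.1.** *Assume (A1).*

*(i) Let $\mathcal P$ be a compact set of pairs $(\phi,s)$ with $\phi\in\Theta$, and let $f$ be continuous on it. Then*

$$\limsup_N\frac1N\log\sup_\phi E_\phi\big[e^{Nf(\phi,s)};(\phi,s)\in\mathcal P\big]\le\sup_{\mathcal P}(f-I).$$

*(ii) Let $G\subset\Theta$ be compact and $O\subset\Theta$ be open. Suppose that each point of $G$ has a route of cost less than $v$ ending in $O$. Then there is $L$ such that, for large $N$ and every initial point in $G$, the chain reaches $O$ within $L$ iterations with probability at least $e^{-Nv}$. It does so while following one of finitely many of these routes to any prescribed accuracy. The same holds for varying sample sizes that tend to infinity and are at most $N$.*

*Proof of Proposition A.1.* (i) By (A1) and equicontinuity, for each $\lambda$,

$$N^{-1}\log E_\phi e^{N\langle\lambda,s\rangle}\to\Lambda(\phi,\lambda),$$

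locally uniformly in $\phi$. Let $c>\sup_{\mathcal P}(f-I)$. Each point of $\mathcal P$ has a neighbourhood on which $f<c+\langle\lambda,s\rangle-\Lambda(\phi,\lambda)$ for one fixed $\lambda$. This neighbourhood contributes at most $e^{Nc+o(N)}$ to the expectation. Finitely many such neighbourhoods cover $\mathcal P$.

(ii) Fix a kernel $q$, and draw the labels independently from $q(x_i)$ instead of $k(x_i;\phi)$. By (A1) and Chebyshev's inequality,

$$s\to M(q),\qquad\frac1N\sum_i\log\frac{q_{z_i}(x_i)}{k_{z_i}(x_i;\phi)}\to D(q\|k(\phi))$$

in probability, uniformly for $\phi$ in compact sets. Returning to the original law, we obtain for every $\varepsilon>0$

$$\Pr\nolimits_\phi[\,|s-M(q)|<\varepsilon\,]\ge\exp\{-ND(q\|k(\phi))-o(N)\}.$$

Apply this successively to the kernels of a route. By (2.3), small errors in the initial and intermediate points keep the total exponent below $v$. Each route thus serves a neighbourhood of its initial point, and finitely many of these neighbourhoods cover $G$. For large $N$, the threshold $c(N)$ is not reached along these routes. ∎
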